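# A Derivative-Free Two-Level Method for Smooth Convex Minimization and Weakly Coupled Monotone Equilibrium Problems, and a Polynomial Separation from the Nonsmooth Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the exact function values needed to minimize, over a convex set of diameter $R$, a convex $G$-Lipschitz function on $\mathbb R^n$ whose gradient is $L$-Lipschitz. Values may be requested at any point. We give a randomized method that reaches accuracy $\varepsilon$ with $\tilde O(n^{7/6}(GR/\varepsilon)^{4/3})$ values, where $L$ enters only through logarithms. At relative accuracy of order $n^{-1/2}$, and with $LR/G$ polynomial in $n$, this is $\tilde O(n^{11/6})$, whereas nonsmooth functions require $\Omega(n^2/\log n)$ values. The method alternates a derivative-free search in random subspaces with a volume-preserving main iteration. The bound extends to monotone equilibrium problems whose partial gradient is $\beta$-Lipschitz in the first argument, with $\beta\le G/R$. There it holds in expectation and has the extra factor $(1+\beta R^2/\varepsilon)^{1/3}$.

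**Key Words.** Monotone equilibrium problems, combined relaxation methods, auxiliary procedures, derivative-free methods, oracle complexity.

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be compact and convex, and let $f$ be a bifunction with $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$ on $\Omega$. The monotone equilibrium problem (EP) asks for $x^*\in\Omega$ such that
$$f(x^*,y)\ge0,\qquad\forall y\in\Omega .$$
We measure accuracy by $\operatorname{gap}(x)=\sup_{u\in\Omega}f(u,x)$. The choice $f(x,y)=\varphi(y)-\varphi(x)$ gives convex minimization, with $\operatorname{gap}(x)=\varphi(x)-\min_\Omega\varphi$.

Konnov (Ref. 1) and Zeng and Yao (Ref. 2) solve differentiable EPs by combined relaxation. An auxiliary procedure searches along a segment using only values of $f$, and the main iteration uses one gradient at the point found. Since a gradient costs about $n$ values, much larger searches would be equally affordable. This suggests a question. Can a search by values locate points with such informative gradients that the total cost falls below $n$ times the first-order complexity?

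The known bounds suggest that it cannot. Take a convex 1-Lipschitz function on the unit ball, with an $L$-Lipschitz gradient. Up to logarithms, the best upper bounds known to us are $n/\varepsilon^2$ (Refs. 3–5), $n\sqrt{L/\varepsilon}$ (Ref. 3) and $n^2$ (Ref. 6). Each is $n$ times the corresponding first-order bound, and smoothness helps none of them once $L\ge\varepsilon^{-3}$. For deterministic first-order methods, smoothness of this order is provably useless when $n\gtrsim\varepsilon^{-2}$ (Ref. 7). For nonsmooth functions, Kerger (Ref. 8) showed that nearly $n^2$ values are necessary for deterministic methods. See Refs. 9–10 for further lower bounds, including randomized ones.

In this paper, we answer the question affirmatively. Theorem 4.1 shows that
$$\tilde O\big(n^{7/6}\varepsilon^{-4/3}\big)$$
values suffice, with only polylogarithmic dependence on $L$. If $L$ is at least $\varepsilon^{-3}$ and polynomial in $n$, this improves all three bounds by a power of $n$ whenever $\varepsilon=n^{-s}$ with $1/4<s<5/8$. It also separates smooth from nonsmooth functions by a power of $n$ (Corollary 4.1). Theorem 4.2 extends the bound to weakly coupled monotone EPs.

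The method has two levels. The auxiliary procedure replaces the segment by random subspaces, typically of dimension about $\sqrt n$, in which accurate minimization costs about as much as one gradient. This yields the gradient of a Moreau envelope, unless the current point lies in a narrow valley of high codimension. Ordinary descent methods may steer into such valleys. Our main iteration therefore preserves volume and receives a small noise at every step. It cannot undo that noise, and an entropy count shows that it seldom meets narrow valleys.

Several ingredients are borrowed. The auxiliary procedure is a nonlinear dual form of the iterative Hessian sketch (Ref. 11). The main iteration is the double averaging scheme of Ref. 12, with random steps in the spirit of Refs. 13–14. The passage to EPs uses the extragradient method of Ref. 15 and the multilevel estimator of Ref. 16.

## 2. Preliminary Considerations

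Our assumptions on the EP are the following.

- (A1) $\Omega\subset\mathbb R^n$ is nonempty, closed and convex, with diameter at most $R$.
- (A2) $f:\Omega\times\mathbb R^n\to\mathbb R$ satisfies $f(x,x)=0$ and $f(x,y)+f(y,x)\le 0$ on $\Omega$. Each $f(x,\cdot)$ is convex and $G$-Lipschitz, and its gradient $f'_y(x,\cdot)$ is $L$-Lipschitz.
- (A3) $\|f'_y(x,y)-f'_y(x',y)\|\le\beta\|x-x'\|$ for $x,x',y\in\Omega$, where $\beta R\le G$.

A method knows $\Omega$ and the constants, and it may use randomness. It receives exact values at points of its choice, and only these values are counted. We write $\pi_\Omega$ for the projection onto $\Omega$, and $C$ for absolute constants that may change from line to line.

Sections 2 and 3 treat a normalized problem.

- (B) $\varphi:\mathbb R^n\to\mathbb R$ is convex and 1-Lipschitz, with an $L$-Lipschitz gradient, $L\ge1$. It has a minimizer $x^*$ with $\|x^*\|\le1$, and $\varphi(0)-\varphi(x^*)\le\Delta$ for a given $\Delta\in(0,1]$.

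Only differences of values will be used, so we assume that $\varphi(x^*)=0$. For $\eta>0$, let
$$F(y)=\min_w\{\varphi(w)+\|w-y\|^2/(2\eta)\}.$$
The following facts are standard (Ref. 17). The function $F$ is convex and 1-Lipschitz, its gradient is $1/\eta$-Lipschitz, and $F\ge F(x^*)=0$. Moreover,
$$\varphi-\eta/2\le F\le\varphi,\qquad \nabla F(w+\eta\nabla\varphi(w))=\nabla\varphi(w),\qquad F^*=\varphi^*+\tfrac\eta2\|\cdot\|^2,\tag{1}$$
$$F(y')-F(y)-\langle\nabla F(y),y'-y\rangle\ge\tfrac\eta2\|\nabla F(y')-\nabla F(y)\|^2 .\tag{2}$$
Here, $F^*$ and $\varphi^*$ are the conjugate functions. With $\xi$ a standard Gaussian vector, we measure the curvature of $F$ at scale $b>0$ by
$$\Lambda_b(y)=\big(\mathbb E F(y+b\xi)-F(y)\big)/b^2\ge0 .$$

**Lemma 2.1.** Let $\chi$ be convex on $\mathbb R^m$, with an $M$-Lipschitz gradient and a minimizer in a known ball of radius $r$. Then, a point at which $\chi\le\min\chi+\delta$ can be found from $Cm^2\log(2+Mr^2/\delta)$ values.

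**Proof.** Run the center-of-gravity method in the ball, using forward-difference gradients with error at most $\delta/(4r)$. Each cut costs $m+1$ values and multiplies the volume by at most $1-1/e$ (Ref. 18). Shrink the ball towards the minimizer with ratio $\min\{1,(\delta/(4Mr^2))^{1/2}\}$. On the shrunken ball, $\chi\le\min\chi+\delta/2$.

Within $Cm\log(2+Mr^2/\delta)$ cuts, either an approximate gradient vanishes or a point $u$ of the shrunken ball is removed. In the first case, the current center is $\delta/2$-optimal. In the second, its value is at most $\chi(u)+\delta/2$. Return the best center. $\square$

**Lemma 2.2.** See Ref. 19. Let $S$ be an $m\times n$ matrix with independent $N(0,1/m)$ entries. Let $T\subset\mathbb R^n$ be bounded, and put $\operatorname{wd}(T)=\mathbb E\sup_{h\in T}\langle h,\xi\rangle$. For $t\ge 0$, with probability at least $1-2e^{-t^2}$,
$$\sup_{h\in T}\big|\,\|Sh\|-\|h\|\,\big|\le C\Big(\operatorname{wd}(T)+t\sup_{h\in T}\|h\|\Big)\Big/\sqrt m .$$

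We also use the following fact (Ref. 20). For $m\le n$, the singular values of $\sqrt m\,S$ lie in $[\sqrt n-\sqrt m-t,\ \sqrt n+\sqrt m+t]$, and each of the two bounds fails with probability at most $e^{-t^2/2}$.

The next lemma says that the curvature is small on average if a noisy point reveals little about its noise.

**Lemma 2.3.** Let $Y=U+\sigma\xi$, where $\xi$ is standard Gaussian and independent of $U$. Put $\bar\xi=\mathbb E[\xi\mid Y]$. For every $b>0$,
$$\sigma\,\mathbb E\Lambda_b(Y)\le\mathbb E\|\bar\xi\|,\qquad \mathbb E\,(\eta\Lambda_b(Y))^2\le C\big[1+(\eta/\sigma)^2(1+\mathbb E\|\bar\xi\|^2)\big].$$

**Proof.** Let $H(y)=b^{-2}\int_0^{b^2}\mathbb EF(y+\sqrt s\,\xi)\,ds$. This function is convex, 1-Lipschitz and $C^2$, with $\nabla^2H\preceq I/\eta$. The heat equation gives $\Lambda_b=\frac12\operatorname{tr}\nabla^2H$. By Gaussian integration by parts,
$$2\sigma\,\mathbb E\Lambda_b(Y)=\mathbb E\langle\nabla H(Y),\xi\rangle=\mathbb E\langle\nabla H(Y),\bar\xi\rangle,$$
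which proves the first bound.

Put $t=\min\{\sigma,\eta\}$. The map $y\mapsto y+t\nabla H(y)$ is a diffeomorphism of $\mathbb R^n$. Changing variables in the conditional density of $Y$ given $U$, we obtain
$$\mathbb E\Big[\det(I+t\nabla^2H(Y))\exp\Big(-\frac t\sigma\langle\nabla H(Y),\xi\rangle-\frac{t^2}{2\sigma^2}\|\nabla H(Y)\|^2\Big)\Big]=1 .$$
Since $\log(1+s)\ge s/2$ on $[0,1]$, the determinant is at least $e^{t\Lambda_b(Y)}$. Jensen's inequality, conditionally on $Y$, now gives $\mathbb Ee^V\le1$ for
$$V=t\Lambda_b(Y)-(t/\sigma)\|\bar\xi\|-1/2 .$$
Hence $\mathbb EV_+^2\le2$. The second bound follows from $\eta\Lambda_b(Y)\le(\eta/\sigma)\|\bar\xi\|+(\eta/t)(V_++1/2)$. $\square$

## 3. Two-Level Method and Its Convergence

Throughout this section, (B) holds and $K$ is a sufficiently large absolute constant. The constants $C$ do not depend on $K$. The vectors $\xi_k,\zeta_k$ are standard Gaussian, the numbers $r_k$ are exponential with mean 1, and all are independent.

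**Algorithm 3.1.**

**Step 0. Initialization.** Set
$$\ell=K+\log\frac{nL}\Delta,\qquad \eta=\frac{\Delta}{8\sqrt n},\qquad N=\big\lceil K^2\ell\, n^{1/6}\Delta^{-4/3}\big\rceil .$$
If $N>n$, apply Lemma 2.1 to $\varphi$ with $\delta=\Delta/4$ and stop. Otherwise, set
$$a=\frac K{N\Delta},\quad \omega=\frac1{\sqrt{Nn\ell}},\quad \tau=\frac1{n^2},\quad \alpha=\frac{\Delta}{20Kn^2},\quad J=\Big\lceil\log_2\frac{100n}\alpha\Big\rceil,\quad\alpha'=2^{-J-3}.$$
Put $A_0=1/\Delta$, $x_0=\omega\xi_0/A_0$, $z_0=\tau\zeta_0$ and $k=0$.

**Step 1. Auxiliary Procedure.** Put $y=x_k$ and $m=1$.

- *Step 1a.* Put $d=0$ and perform Step 1b for $j=0,\dots,J$.
- *Step 1b.* If $m<n$, draw a fresh matrix $S$ as in Lemma 2.2, conditioned on $\|S\|\le3\sqrt n$. If $m\ge n$, take $S=I$. Let $u^\circ$ minimize
$$\chi(u)=\varphi(y-\eta d+S^\top u)-\langle d,S^\top u\rangle+\|u\|^2/(2\eta),$$
and let $w^\circ=y-\eta d+S^\top u^\circ$. Use Lemma 2.1 to find $w$ with $\|w-w^\circ\|\le\alpha'/(L+1/\eta)$. Replace $d$ by a forward-difference approximation of $\nabla\varphi(w)$ with error at most $\alpha'$.
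- *Step 1c.* If $\|y-w-\eta d\|\le\eta\alpha/2$, put $\hat g_k=d$ and go to Step 2. Otherwise, double $m$ and return to Step 1a.

**Step 2. Main Iteration.** Put $a_k=ar_k$, $A_{k+1}=A_k+a_k$, and
$$z_{k+1}=z_k-a_k\hat g_k+\tau\zeta_{k+1},\qquad A_{k+1}x_{k+1}=A_kx_k+a_kz_{k+1}+\omega\xi_{k+1}.\tag{3}$$
Increase $k$ by one. If $k=N$, return $x_N$. Otherwise, go to Step 1.

The run is abandoned, with output $0$, if it would use more than $K\ell^8Nn$ values.

In the lemmas below, $N\le n$ and the budget is ignored. The parameters then satisfy
$$\ell\le n,\qquad J\le C\ell,\qquad \frac1n\le a\le1,\qquad \kappa:=\frac{Na^4\Delta}\eta=\frac{Ka^3}\eta\le\frac1\ell .\tag{4}$$

**Lemma 3.1.** There is a set $\mathcal B$ of at most $C\ell^2$ positive numbers such that, for every $y$:

(i) Step 1 terminates, and its output satisfies $\|\hat g_k-\nabla F(y)\|\le\alpha$.

(ii) The expected number of values that it uses is at most $C\ell^2\big(n\ell+\sum_{b\in\mathcal B}\eta^2\Lambda_b(y)^2\big)$.

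**Proof.** The equation $\nabla\chi(u^\circ)=0$ reads $u^\circ=-\eta S(\nabla\varphi(w^\circ)-d)$. Therefore,
$$y-w^\circ-\eta\nabla\varphi(w^\circ)=\eta(S^\top S-I)(\nabla\varphi(w^\circ)-d).\tag{5}$$
The updated $d$ is within $2\alpha'$ of $\nabla\varphi(w^\circ)$. Thus, the residual tested in Step 1c exceeds the norm of (5), in the last pass, by at most $3\eta\alpha'$.

(i) For $S=I$, the right side of (5) vanishes and the test is passed. Whenever the test is passed, the point $w+\eta\nabla\varphi(w)$ is within $\eta(\alpha/2+\alpha')$ of $y$. By (1), $\|d-\nabla F(y)\|\le\alpha/2+2\alpha'\le\alpha$.

(ii) We have $\|d\|\le2$, so $\|u^\circ\|\le9\eta\sqrt n$. The function $\chi$ is $1/\eta$-strongly convex, with a $(9nL+1/\eta)$-Lipschitz gradient. Hence, Step 1b costs at most $C(n+m^2\ell)$ values, and one value of $m$ costs at most $C\ell^2(n+m^2)$.

Put $v=\nabla F(y)$ and $p=y-\eta v$, so that $v=\nabla\varphi(p)$. Let $\theta$ be a small absolute constant.

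*Claim.* Suppose that $m<n$ and $\|d-v\|\le\rho$. Put $b=\eta\rho/(\theta\sqrt m)$, and suppose that $\theta^2m\ge1+\eta\Lambda_b(y)$. Then $\|\nabla\varphi(w^\circ)-v\|\le\rho/4$ with probability at least $1-6e^{-\theta^2m}$.

To prove this, define the convex function
$$B(h)=\varphi^*(v+h)-\varphi^*(v)-\langle p,h\rangle\ge0$$
and the set $Q=\{h:\|h\|\le\rho,\ B(h)\le\eta\rho^2\}$. By (1) and the Fenchel inequality,
$$\langle h,b\xi\rangle\le F(y+b\xi)-F(y)-\langle v,b\xi\rangle+B(h)+\tfrac\eta2\|h\|^2 .$$
It follows that
$$\operatorname{wd}(Q)\le b\Lambda_b(y)+\frac{3\eta\rho^2}{2b}\le\frac52\,\theta\rho\sqrt m .$$
Put $e=d-v$ and $T=Q+\{0,e,-e\}$, so that $\operatorname{wd}(T)\le\operatorname{wd}(Q)+\rho$. Apply Lemma 2.2 with $t=\theta\sqrt m$. The conditioning event in Step 1b has probability at least $1/3$. Hence, for small $\theta$, with the stated probability,
$$\big|\,\|Sh\|^2-\|h\|^2\big|\le\rho^2/200,\qquad\forall h\in T.\tag{6}$$

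Let $e'=\nabla\varphi(w^\circ)-v$. By (5), $w^\circ-p=-\eta e-\eta S^\top S(e'-e)$. Since $w^\circ\in\partial\varphi^*(v+e')$, we have $B(e')\le\langle e',w^\circ-p\rangle$. In other words, $h=e'$ satisfies
$$B(h)+\eta\|Sh\|^2\le\eta\big(\langle Sh,Se\rangle-\langle h,e\rangle\big).\tag{7}$$
By convexity, (7) holds on the whole segment $[0,e']$.

Suppose that $\|e'\|>\rho/4$, and take $h$ on this segment with $\|h\|=\rho/4$. Since $e\in T$, (6) and (7) give
$$B(h)\le\eta\big(\|Se\|^2/4+\rho^2/4\big)\le\eta\rho^2,$$
so $h\in Q$. Now, (6) gives $\|Sh\|^2\ge\rho^2/16-\rho^2/200$. Applied to $h\pm e$, it also gives $\langle Sh,Se\rangle-\langle h,e\rangle\le\rho^2/400$. This contradicts (7) and proves the claim.

Let $\mathcal B$ consist of the numbers $\eta2^{-j}/(\theta\sqrt m)$, where $0\le j\le J$ and $m<n$ is a power of 2. Put
$$M=C\Big(\ell+\eta\max_{b\in\mathcal B}\Lambda_b(y)\Big),$$
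with $C$ large, and suppose that $M\le m<n$. By the claim and induction, with probability at least $1-1/n$ we have $\|d-v\|\le2^{-j}$ before pass $j$ and $\|\nabla\varphi(w^\circ)-v\|\le2^{-j-2}$ in pass $j$, for all $j$. In the last pass, (5) then has norm at most $12n\eta2^{-J}$, so the test is passed.

Summing over $m$, we see that the expected cost is at most
$$C\ell^2(n\ell+M^2)+n^{-1}C\ell^2(n\ell+n^2).$$
Since $\ell^2\le n\ell$, this proves (ii). $\square$

The next two lemmas concern the *ideal process*. This is (3) with $g_k=\nabla F(x_k)$ in place of $\hat g_k$, continued up to the index $N+1$. Let $\mathbf r=(r_0,\dots,r_N)$ and
$$\sigma_k=\omega/A_k,\qquad U_k=x_k-\sigma_k\xi_k,\qquad\bar\xi_k=\mathbb E[\xi_k\mid x_k,\mathbf r].$$
Given $\mathbf r$, the vector $\xi_k$ is independent of $U_k$, so Lemma 2.3 applies conditionally.

**Lemma 3.2.** For the ideal process and every $b>0$,
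$$\omega\sum_{k=0}^{N+1}\mathbb E\|\bar\xi_k\|\le C,\qquad\sum_{k=0}^{N}\mathbb E\,(\eta\Lambda_b(x_k))^2\le C\ell^4Nn .$$

**Proof.** Condition on $\mathbf r$, put $W_k=A_kx_k$, and consider the differential entropy of $(W_k,z_k)$. One step of (3) consists of four operations:

1. the shear $(W,z)\mapsto(W,\,z-a_k\nabla F(W/A_k))$;
2. the addition of $\tau\zeta_{k+1}$ to $z$;
3. the shear $(W,z)\mapsto(W+a_kz,\,z)$;
4. the addition of $\omega\xi_{k+1}$ to $W$.

The shears preserve Lebesgue measure, and hence entropy. The second operation does not decrease entropy. The fourth increases it by the mutual information between $\xi_{k+1}$ and $(W_{k+1},z_{k+1})$.

A law with mean $\nu$ has relative entropy at least $\|\nu\|^2/2$ with respect to the standard Gaussian law. Hence, this mutual information is at least $\frac12\mathbb E[\|\bar\xi_{k+1}\|^2\mid\mathbf r]$.

The initial entropy is $n\log(2\pi e\,\omega\tau)$. Put $A=A_{N+1}$. Since $\|g_k\|\le1$, the conditional $L^2$ norms of $z_k$ and $W_k$ are at most $A$ and $2A^2$. The final entropy is therefore at most $n\log(4\pi eA^3)$.

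Let $\Theta=A/\mathbb EA$. Then $\mathbb EA\le2K/\Delta$ and $\mathbb E\Theta^3\le C$. Including the term $\mathbb E\|\bar\xi_0\|^2=n$, we obtain
$$\sum_{k=0}^{N+1}\mathbb E[\|\bar\xi_k\|^2\mid\mathbf r]\le n+2n\log\frac{2A^3}{\omega\tau}\le Cn(\ell+\Theta).$$
The first assertion follows by the Cauchy–Schwarz inequality. By Lemma 2.3, the second sum is at most
$$CN+C(\eta/\omega)^2\,\mathbb E\big[A^2\big(N+n(\ell+\Theta)\big)\big]\le CK^2\ell^2Nn .$$
Since $K\le\ell$, the proof is complete. $\square$

**Lemma 3.3.** The ideal process satisfies $\mathbb E[A_NF(x_N)]\le C$.

**Proof.** Put
$$u_k=z_k-x^*,\qquad q_k=\|g_k\|^2\le1,\qquad\gamma_k=\langle g_k,x_k-x^*\rangle-F(x_k)\ge0,$$
$$\mathcal L_k=A_kF(x_k)+\tfrac12\|u_k-ag_k\|^2 .$$
By (B) and the choice of parameters, $\mathbb E\mathcal L_0\le C$ and $\mathbb E\gamma_0\le C$. Sums below run over $0\le k<N$.

*(a) An exact identity.* Fix $k$, and let $W'=A_kx_k+\omega\xi_{k+1}$ and $z'=z_k+\tau\zeta_{k+1}$. Define
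$$Y(t)=\frac{W'+tz'-t^2g_k}{A_k+t},\qquad\psi(t)=(A_k+t)F(Y(t)).$$
Then $x_{k+1}=Y(a_k)$, and differentiation gives
$$\psi'(a_k)=-\gamma_{k+1}+\langle g_{k+1},u_{k+1}-a_kg_k\rangle .$$
The step $a_k$ is exponential with mean $a$ and independent of the function $\psi$. Hence,
$$\mathbb E\psi(a_k)=\mathbb E\psi(0)+a\,\mathbb E\psi'(a_k).$$
Since $\mathbb Ea_k^2=2a^2$, we also have
$$\mathbb E\|u_{k+1}\|^2=\mathbb E\|u_k-ag_k\|^2+a^2\mathbb Eq_k+n\tau^2 .$$
Combining these relations and using $\mathbb E[r_kq_k]=\mathbb Eq_k$, we obtain
$$\mathbb E\mathcal L_{k+1}-\mathbb E\mathcal L_k+a\,\mathbb E\gamma_{k+1}=\nu_k+\frac{n\tau^2}2+\frac{a^2}2\,\mathbb E\big[r_k\|g_{k+1}-g_k\|^2+(1-r_k)q_{k+1}\big].\tag{8}$$
Here,
$$\nu_k=\mathbb E[\psi(0)-A_kF(x_k)]=\mathbb E[A_k\sigma_k^2\Lambda_{\sigma_k}(x_k)]\le\omega\,\mathbb E\|\bar\xi_k\|$$
by Lemma 2.3. Thus $\sum\nu_k\le C$ by Lemma 3.2.

The last expectation in (8) is at most 5. Summing (8) therefore gives
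$$\mathbb E\mathcal L_N+a\sum\mathbb E\gamma_{k+1}\le C(1+Na^2).\tag{9}$$
This proves the lemma if $Na^2\le1$. Assume that $Na^2>1$. It suffices to show that $a^2\Sigma_1\le C$ and $a^2\Sigma_2\le C$, where
$$\Sigma_1=\sum\mathbb E\big[r_k\|g_{k+1}-g_k\|^2\big],\qquad\Sigma_2=\sum\mathbb E\big[(1-r_k)q_{k+1}\big].$$

*(b) Estimate of $\Sigma_1$.* Let
$$D_k=F(x_{k+1})-F(x_k)-\langle g_k,x_{k+1}-x_k\rangle,\qquad\mathcal M_k=A_kF(x_k)+\tfrac12\|u_k\|^2 .$$
By (3), $A_{k+1}(x_{k+1}-x_k)=a_k(z_{k+1}-x_k)+\omega\xi_{k+1}$. Direct expansion then gives
$$\mathbb E\mathcal M_{k+1}-\mathbb E\mathcal M_k=\mathbb E[A_{k+1}D_k]-a\,\mathbb E\gamma_k-a^2\mathbb Eq_k+n\tau^2/2 .$$
Since $0\le\mathcal M_k\le2\mathcal L_k+a^2$, estimate (9) yields $\sum\mathbb E[A_{k+1}D_k]\le CNa^2$. By (2) and $A_{k+1}\ge1/\Delta$,
$$\sum\mathbb E\|g_{k+1}-g_k\|^2\le CNa^2\Delta/\eta .$$
Split each term of $\Sigma_1$ according to whether $r_k\le2\ell$. Using (4), we get
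$$a^2\Sigma_1\le C\ell\kappa+4N(2\ell+1)e^{-2\ell}\le C .$$

*(c) Estimate of $\Sigma_2$.* We have
$$\Sigma_2\le1+\sum\big(\mathbb Eq_{k+2}-\mathbb E[r_kq_{k+1}]\big).$$
For fixed $k$, define
$$\hat Y(t)=\frac{W'+tz'}{A_k+t},\qquad P(t)=\|\nabla F(\hat Y(t))\|^2 .$$
The function $P$ is independent of $(r_k,r_{k+1})$, and $r_k+r_{k+1}$ has density $te^{-t}$. Hence,
$$\mathbb E[r_kP(a_k)]=\mathbb EP(a_k+a_{k+1}).\tag{10}$$
From (3),
$$x_{k+1}-\hat Y(a_k)=-a_k^2g_k/A_{k+1},$$
$$U_{k+2}-\hat Y(a_k+a_{k+1})=\big[-(a_k+a_{k+1})a_kg_k-a_{k+1}^2g_{k+1}+a_{k+1}\tau\zeta_{k+2}\big]/A_{k+2}.$$
The function $\|\nabla F\|^2$ is $2/\eta$-Lipschitz, and $\tau\sqrt n\le a$. Therefore, (10) implies
$$\mathbb Eq_{k+2}-\mathbb E[r_kq_{k+1}]\le Ca^2\Delta/\eta+2\,\mathbb E\|g_{k+2}-\nabla F(U_{k+2})\|.$$
Apply (2) in both directions, and recall that $\xi_{k+2}$ is independent of $(U_{k+2},\mathbf r)$. This gives
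$$\eta\,\mathbb E\|g_{k+2}-\nabla F(U_{k+2})\|^2\le\mathbb E[\sigma_{k+2}\langle g_{k+2},\xi_{k+2}\rangle]\le\Delta\,\omega\,\mathbb E\|\bar\xi_{k+2}\|.$$
By Lemma 3.2 and the Cauchy–Schwarz inequality,
$$a^2\Sigma_2\le a^2+C\kappa+Ca^2\sqrt{N\Delta/\eta}=a^2+C\kappa+C\sqrt\kappa\le C.\qquad\square$$

We can now prove the convergence result.

**Theorem 3.1.** Algorithm 3.1 uses $O(\ell^9n^{7/6}\Delta^{-4/3})$ values. Under (B), with probability at least $1/2$, its output $x$ satisfies $\varphi(x)-\varphi(x^*)\le\Delta/4$.

**Proof.** If $N>n$, Lemma 2.1 uses at most $Cn^2\ell\le CNn\ell$ values and always succeeds. Let $N\le n$. The bound on the number of values is then enforced by the budget.

We couple the actual run with the ideal process. Suppose that they agree up to index $k$. Given the past, $\hat g_k$ and $a_k$, the two laws of $z_{k+1}$ are Gaussian with covariance $\tau^2I$. By Lemma 3.1(i), their means differ by at most $a_k\alpha$, so their total variation distance is at most $a_k\alpha/\tau$. Use a maximal coupling at each step, with the same $a_k$ and $\xi_{k+1}$. The runs then separate with probability at most $Na\alpha/\tau=1/20$.

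By Lemmas 3.1(ii) and 3.2, the expected number of values used before separation is at most $C\ell^8Nn$. For large $K$, the budget is exceeded before separation with probability at most $1/10$.

By Chebyshev's inequality, $A_N\ge Na/2=K/(2\Delta)$ except with probability $4/N\le1/20$. By Lemma 3.3, $A_NF(x_N)\le10C$ except with probability $1/10$. Outside these four events, (1) gives
$$\varphi(x_N)\le F(x_N)+\eta/2\le20C\Delta/K+\Delta/16\le\Delta/4$$
for large $K$. $\square$

## 4. Complexity of Minimization and Equilibrium Problems

In each statement, $\tilde O$ hides a fixed power of the logarithm indicated there.

**Theorem 4.1.** Let (A1) hold. Let $\varphi$ be convex and $G$-Lipschitz on $\mathbb R^n$, with an $L$-Lipschitz gradient.

(i) Let $0<\varepsilon\le GR$ and $0<\delta\le1/2$. With
$$\tilde O\big(n^{7/6}(GR/\varepsilon)^{4/3}\big)$$
values, one finds $x\in\Omega$ such that $\varphi(x)-\min_\Omega\varphi\le\varepsilon$ with probability at least $1-\delta$. The logarithm is that of $2+n(LR^2+GR)/(\varepsilon\delta)$.

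(ii) Let $\varphi$ be $\mu$-strongly convex on $\Omega$, and let $0<\varepsilon\le2G^2/\mu$. With $\tilde O\big(n^{7/6}(G^2/(\mu\varepsilon))^{2/3}\big)$ values, one finds $x\in\Omega$ with $\mathbb E[\varphi(x)-\min_\Omega\varphi]\le\varepsilon$. The logarithm is that of $2+n(1+L/\mu)G^2/(\mu\varepsilon)$.

**Proof.** (i) Suppose that $x\in\Omega$ has error at most $\Delta\le GR$. Put $\nu=\Delta/(4G^2)$, and let $P$ be the Moreau envelope of $2G\operatorname{dist}(\cdot,\Omega)$ with parameter $\nu$. Then $P$ vanishes on $\Omega$, and $P\ge G\operatorname{dist}(\cdot,\Omega)-\Delta/8$.

The function $\tilde\varphi=\varphi+P$ is convex, coercive and $3G$-Lipschitz. Its gradient is $(L+1/\nu)$-Lipschitz, and
$$\tilde\varphi(u)\ge\varphi(\pi_\Omega u)-\Delta/8,\qquad\forall u\in\mathbb R^n .$$
At a minimizer of $\tilde\varphi$ we have $\|\nabla P\|\le G$, so the minimizer lies within $G\nu\le R/4$ of $\Omega$. Also, $\tilde\varphi(x)-\min\tilde\varphi\le3\Delta/2$.

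Consequently, $u\mapsto\tilde\varphi(x+2Ru)/(6GR)$ satisfies (B), with $\Delta/(4GR)$ in place of $\Delta$. Apply Theorem 3.1, undo the scaling, and project onto $\Omega$. With probability at least $1/2$, the resulting error is at most $3\Delta/8+\Delta/8=\Delta/2$.

Repeat this step logarithmically many times and keep the point of least value. Then halve $\Delta$, starting from $\Delta=GR$. The costs are bounded by a geometric series, which proves (i).

(ii) Every point of $\Omega$ has error at most $2G^2/\mu$. At the stage with error bound $\Delta$, replace $\Omega$ by its intersection with the ball of radius $\sqrt{2\Delta/\mu}$ about the current point. This set contains the minimizer, and the stage costs $\tilde O(n^{7/6}(G^2/(\mu\Delta))^{2/3})$ values. Continue to accuracy $\varepsilon/2$, with total failure probability at most $\mu\varepsilon/(4G^2)$. $\square$

**Theorem 4.2.** Let (A1)–(A3) hold, and let $0<\varepsilon\le GR$. A randomized method returns $\bar y\in\Omega$ with $\mathbb E\operatorname{gap}(\bar y)\le\varepsilon$. The expected number of values of $f$ that it uses is
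$$\tilde O\Big(n^{7/6}\,(GR/\varepsilon)^{4/3}\,(1+\beta R^2/\varepsilon)^{1/3}\Big).$$
The logarithm is that of $2+n(LR^2+GR)/\varepsilon$.

**Proof.** Put $\mu=2\max\{\beta,\varepsilon/R^2\}\le2G/R$. For $x,c\in\Omega$, let
$$\Phi_{x,c}(u)=f(x,u)+\tfrac\mu2\|u-c\|^2,\qquad u\in\Omega .$$
Continue the quadratic term linearly in $\|u-c\|$ beyond $\|u-c\|=R$. Then Theorem 4.1(ii) applies, with constants $3G$ and $L+\mu$. Fix $\delta=\varepsilon/C_1$, where $C_1$ is a large absolute constant.

We first construct an unbiased estimate of the minimizer $p$ of $\Phi_{x,c}$ on $\Omega$. Let $p^{(j)}$ be an output with expected error at most $4^{-j}\delta$, so that $\mathbb E\|p^{(j)}-p\|^2\le2\cdot4^{-j}\delta/\mu$. Draw an independent index $I\ge1$ with probabilities $\lambda_j$ proportional to $2^{-5j/3}$, and put
$$\hat p=p^{(0)}+(p^{(I)}-p^{(I-1)})/\lambda_I .$$
Then $\mathbb E\hat p=p$ and $\mathbb E\|\hat p-p\|^2\le C\delta/\mu$. The cost of $p^{(j)}$ grows as $2^{4j/3}$ times a power of $j$. Hence, the expected cost of $\hat p$ is $\tilde O(n^{7/6}(G^2/(\mu\delta))^{2/3})$.

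Choose $c_0\in\Omega$. For $0\le k<T$, do the following:

- Compute $y_k\in\Omega$ whose error $\epsilon_k$ for $\Phi_{c_k,c_k}$ has expectation at most $\delta$.
- Compute the estimate $\hat p_k$ of the minimizer $p_k$ of $\Phi_{y_k,c_k}$.
- Put $c_{k+1}=\pi_\Omega\hat p_k$.

We drop the index $k$. Strong convexity gives
$$\Phi_{c,c}(p)\ge\Phi_{c,c}(y)+\tfrac\mu4\|p-y\|^2-2\epsilon .$$
Integrating (A3) along $[y,p]$ gives
$$f(y,p)\ge f(c,p)-f(c,y)-\tfrac\mu2\|c-y\|\,\|p-y\|.$$
Together, these imply $\Phi_{y,c}(p)\ge-2\epsilon$. By monotonicity and the optimality of $p$,
$$f(u,y)\le-f(y,u)\le\tfrac\mu2\big(\|u-c\|^2-\|u-p\|^2\big)+2\epsilon,\qquad\forall u\in\Omega .$$

The errors $e_k=\hat p_k-p_k$ are martingale differences, and
$$\|c_{k+1}-u\|^2\le\|p_k-u\|^2+2\langle e_k,p_k-u\rangle+\|e_k\|^2 .$$
Let $\bar y$ be the average of the $y_k$. Summing and using the convexity of $f(u,\cdot)$, we get
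$$T\operatorname{gap}(\bar y)\le\frac\mu2\Big[R^2+2\sum_k\langle e_k,p_k-c_0\rangle+2R\Big\|\sum_ke_k\Big\|+\sum_k\|e_k\|^2\Big]+2\sum_k\epsilon_k .$$
Thus $\mathbb E\operatorname{gap}(\bar y)\le\mu R^2/T+C\delta$. Take $T=\lceil2\mu R^2/\varepsilon\rceil$. Multiplying $T$ by the cost of one iteration gives the stated bound. $\square$

Finally, we compare with nonsmooth functions. The next bound is not new in substance; see Refs. 8–10. We include a proof so that both sides of the comparison use the same model.

**Proposition 4.1.** Let $n$ be large and $2\le k\le n/16$. Suppose that a randomized method uses at most $T$ values. Suppose also that, for every convex 1-Lipschitz function on $\mathbb R^n$, it solves the minimization problem on the unit ball to accuracy $1/(8\sqrt k)$ with probability at least $1/2$. Then $T\ge nk/(C\log k)$.

**Proof.** Let $b_1,\dots,b_k$ be independent standard Gaussian vectors, and put
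$$s=\sum_ib_i,\qquad\varphi(x)=\frac1{2\sqrt n}\max_i\langle b_i,x\rangle .$$
With probability at least $0.9$, the matrix with rows $b_i$ has all its singular values in $[\sqrt n/2,2\sqrt n]$. In that case, $\varphi$ is 1-Lipschitz. Normalizing the least-norm solution of $\langle b_i,x\rangle=-1$, $i\le k$, shows that its minimum on the ball is at most $-1/(4\sqrt k)$. A successful output $\hat x$ then has $\langle s,\hat x\rangle\le-\sqrt{nk}/4$. Hence,
$$\mathbb E\langle s,\hat x\rangle^2\ge nk/40.\tag{11}$$

Condition on the randomness of the method, and reveal with each value the least maximizing index $I$. Given the answers so far, the $b_i$ are independent. Each $b_i$ is Gaussian restricted to a convex subset $P_i$ of an affine subspace $E_i$. By the Brascamp–Lieb inequality (Ref. 21), applied to exponential tilts, its centered unit linear functionals are 1-subgaussian.

Let $m_i$ be the conditional mean of $b_i$, and put
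$$V_i=(2\pi)^{-\dim E_i/2}\int_{P_i}e^{-\|b\|^2/2}\,db,\qquad\Psi=-\sum_i\log V_i .$$
Initially $\Psi=0$. The relative entropy bound used in Lemma 3.2, applied in $E_i$, gives $\|m_i\|^2\le-2\log V_i$.

For a new query $x$, let $v_i$ be the normalized projection of $x$ onto the direction space of $E_i$, with $v_i=0$ if the projection vanishes. Put $t_i=\langle b_i,v_i\rangle$. The answer is equivalent to $(I,t_I)$. Give branch $i$ the reference measure $dt/\sqrt{2\pi}$ if $v_i\ne0$, and a unit mass at $0$ otherwise. With respect to this measure, the answer has density $e^{\Psi-\Psi^+}$, where $\Psi^+$ is the updated value of $\Psi$.

Compare this with the probability density $k^{-1}e^{-(t-\langle m_i,v_i\rangle)^2/2}$. Gibbs' inequality gives
$$\mathbb E(\Psi^+-\Psi)\le\log k+\tfrac12\mathbb E\max_i\langle b_i-m_i,v_i\rangle^2\le C\log k .$$
After $T$ queries, $\sum_i\mathbb E\|m_i\|^2\le CT\log k$. Conditional independence gives $\mathbb E\langle m_i,m_j\rangle=\mathbb E\langle b_i,b_j\rangle=0$ for $i\ne j$. Therefore,
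$$\mathbb E\langle s,\hat x\rangle^2\le\mathbb E\Big\|\sum_im_i\Big\|^2+k\le CT\log k+k .$$
Comparison with (11) completes the proof. $\square$

**Corollary 4.1.** Consider randomized minimization of convex 1-Lipschitz functions over the unit ball of $\mathbb R^n$, to accuracy $\varepsilon=1/(2\sqrt n)$, with success probability at least $1/2$. In general, $\Omega(n^2/\log n)$ values are necessary. If the gradient is $L$-Lipschitz and $\log L\le n^{o(1)}$, then $n^{11/6+o(1)}$ values are sufficient.

**Proof.** Apply Proposition 4.1 with $k=\lfloor n/16\rfloor$, and Theorem 4.1(i). $\square$

**Remark 4.1.** Let $G$ and $R$ be constants, let $L$ be polynomial in $n$, and take the same accuracy. Theorem 4.2 then gives $\tilde O(n^{2-s/3})$ values for monotone EPs with $\beta\le n^{-s}$, where $0<s\le1/2$. It gives no improvement when $\beta$ is of order $G/R$. We do not claim that the exponents $7/6$ and $4/3$ are optimal, and we have not estimated the arithmetic cost.
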